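\documentclass[11pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newtheorem*{compl}{Complement}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}

\title{On the optimality of the Monte-Carlo estimator: one test function suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We derive Pinochet Lobos's sharp lower bound on the worst-case mean squared error of the Monte-Carlo estimator from the inequality $K^2\geq K$, where $K$ is the number of random points that fall in one fixed set.
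\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Consider a probability space $(X,\mu)$ and a tuple $Z=(Z_1,\dots,Z_n)$ of $n\geq 1$ random points of $X$, each with law $\mu$. For $f\in L^2(X,\mu)$, the \textit{Monte-Carlo estimator} $\frac1n\sum_{i=1}^n f(Z_i)$ has expectation $\int_X f\diff\mu$. Its \textit{mean squared error} and its \textit{worst-case mean squared error} are
\[
\MSE_Z(f):=\Var\left(\frac1n\sum_{i=1}^n f(Z_i)-\int_X f\diff\mu\right),
\qquad
\MSE(Z):=\sup_{\substack{f\in L^2(X,\mu)\\ \Vert f\Vert_2=1}}\MSE_Z(f).
\]

Independent points give $\MSE_Z(f)=\frac1n$ whenever $f$ has norm $1$ and integral $0$. How much can be gained, in the worst case, by making the points dependent? Pinochet Lobos \cite{PL19} answered this question with inequality \eqref{eq:N} below, which is his main theorem, and with the corollary that follows it. The purpose of this note is to give a simpler proof, which also needs a weaker hypothesis.

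\begin{theorem}
Let $(X,\mu)$ be a probability space, and let $Z_1,\dots,Z_n$ be random points of law $\mu$, with an arbitrary joint law. If $X$ has a measurable subset of measure $a\in(0,1)$, then
\begin{equation}\label{eq:a}
\MSE(Z)\geq \frac1n\cdot\frac{1-na}{1-a}.
\end{equation}
In particular, if $X$ has a partition into $N\geq2$ measurable sets of equal measure, then
\begin{equation}\label{eq:N}
\MSE(Z)\geq \frac1n\left(1-\frac{n-1}{N-1}\right).
\end{equation}
\end{theorem}

\begin{corollary}[\cite{PL19}]
If $(X,\mu)$ is atomless, then $\MSE(Z)\geq\frac1n$ for every tuple $Z$ of $n$ random points of law $\mu$.
\end{corollary}

\begin{remark}
The only earlier proof of \eqref{eq:N} in this generality that we know of is the one in \cite{PL19}. It considers the $N(N-1)$ normalized differences of indicators of two cells of the partition, expands their errors in terms of the joint laws of the pairs $(Z_i,Z_j)$, bounds the total of the negative terms by double counting, and selects two cells by the pigeonhole principle. None of these steps appears below. We use one explicit function, the same for every $Z$, and no joint probability is computed. The corollary also becomes easier: since no partition is required, Sierpi\'nski's theorem on atomless measures is no longer needed.

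The ingredients are classical. That integrality forces a number of random points to fluctuate is known in the theory of point processes as Yamada's condition \cite{Yam61}; see \cite[(2.7)--(2.8)]{KLS07}. We use only its first case, $K^2\geq K$. The corresponding inequality for sums of nonnegative variables is used in \cite[Section 2]{dlP25} to bound the variance of the Horvitz--Thompson estimator from below. Small sets and positivity also appear, for group actions and with a difference of two indicators, in the second proof of \cite[Theorem 3.1]{PLP18}. Our contribution is the observation that a single centered indicator already gives the exact constant in \eqref{eq:N}. For related optimality results, which we do not use, see Joshi \cite{Jos79} on finite populations and Math\'e \cite{Mat95} on general Monte-Carlo methods.
\end{remark}

\section{Proofs}

We begin with the theorem.

\begin{proof}[Proof of the theorem]
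Let $A\subset X$ have measure $a\in(0,1)$, and set
\[
f:=\frac{\one_A-a}{\sqrt{a(1-a)}},\qquad K:=\sum_{i=1}^n\one_A(Z_i).
\]
Then $\Vert f\Vert_2=1$ and $\E[K]=na$. Since $K$ is an integer, $K^2\geq K$. Therefore
\[
\MSE_Z(f)=\frac{\E[K^2]-\E[K]^2}{n^2a(1-a)}
\geq\frac{na-n^2a^2}{n^2a(1-a)}
=\frac1n\cdot\frac{1-na}{1-a}.
\]
This proves \eqref{eq:a}. Taking for $A$ any cell of the partition, so that $a=\frac1N$, gives \eqref{eq:N}.
\end{proof}

The constant in \eqref{eq:N} is attained by sampling without replacement. We include a short verification of this known fact.

\begin{proposition}[\cite{PL19}]
Let $\mu$ be uniform on $X=\{1,\dots,N\}$, where $N\geq2$ and $n\leq N$, and let $Z$ be uniform among the $n$-tuples of distinct points of $X$. Then equality holds in \eqref{eq:N}.
\end{proposition}

\begin{proof}
Let $\Vert f\Vert_2=1$ and $g:=f-\int_X f\diff\mu$, so that $\Vert g\Vert_2\leq1$ and $\sum_x g(x)=0$. For $i\neq j$,
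\[
\E\left[g(Z_i)\overline{g(Z_j)}\right]
=\frac{\left|\sum_x g(x)\right|^2-\sum_x|g(x)|^2}{N(N-1)}
=-\frac{\Vert g\Vert_2^2}{N-1}.
\]
Hence
\[
\MSE_Z(f)=\frac1{n^2}\,\E\left[\Big|\sum_{i=1}^n g(Z_i)\Big|^2\right]
=\frac1n\left(1-\frac{n-1}{N-1}\right)\Vert g\Vert_2^2,
\]
which is at most the right-hand side of \eqref{eq:N}.
\end{proof}

We turn to the corollary.

\begin{proof}[Proof of the corollary]
In an atomless space, every set of positive measure splits into two sets of positive measure. Starting from $X$ and keeping the smaller part each time, we obtain sets of measures $a_k\in(0,2^{-k}]$ for all $k\geq1$. Apply \eqref{eq:a} with $a=a_k$ and let $k\to\infty$.
\end{proof}

Finally, \cite{PL19} leaves open whether equality in the corollary forces the points to be independent. It does not, as the classical variance bound for stratified sampling shows.

\begin{compl}[Equality without independence]
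Let $\mu$ be the Lebesgue measure on $X=[0,1)$. For every $n\geq2$, there is a tuple $Z$ of $n$ random points of law $\mu$, no two of which are independent, such that $\MSE(Z)=\frac1n$.
\end{compl}

\begin{proof}
For $1\leq k\leq n$, let $U_k$ be uniform on $[\frac{k-1}n,\frac kn)$, and let $\sigma$ be a uniform permutation of $\{1,\dots,n\}$, all these variables being independent. Each $Z_i:=U_{\sigma(i)}$ has law $\mu$. For $i\neq j$, the points $Z_i$ and $Z_j$ never both lie in $[0,\frac1n)$, so they are not independent. If $\Vert f\Vert_2=1$, then, since $\sum_i f(Z_i)=\sum_k f(U_k)$,
\[
\MSE_Z(f)=\frac1{n^2}\sum_{k=1}^n\Var\big(f(U_k)\big)
\leq\frac1{n^2}\sum_{k=1}^n\E\left[|f(U_k)|^2\right]=\frac1n.
\]
Thus $\MSE(Z)\leq\frac1n$, and the corollary gives the reverse inequality.
\end{proof}

\end{document}
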